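# The Query Cost of Gradient Confusion: Tight Bounds for Gradient Estimation-Based and Adaptive Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier can resist score-based attacks by returning slightly altered scores. Javeri et al. (2026) model their Gradient Confusion Defense (GCD) as an oracle that returns the true loss with probability $p$ and a nearby misleading loss otherwise. Their main theorem bounds the convergence of one gradient estimation attack at the rate $O(d^{3/2}/\sqrt T)$ in dimension $d$. We improve this rate to $O(d/\sqrt T)$ for the same attack, remove the Lipschitz assumption on the misleading loss, and prove a matching lower bound for every constant step size. We also replace the uncontrolled confusion term by an explicit floor with an optimal constant. We then prove that confusion slows down **every adaptive attack**. For smooth losses in high dimension, we determine the worst-case query cost up to constants for $p$ outside a window of width $d^{-1/2}$ around $1/2$. Above an explicit accuracy threshold the defense costs the attacker only a constant factor. Below it, the factor is $\Theta(1/p)$. At $p=0$ and $p=1/2$, no number of queries suffices below the threshold.

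## 1 Introduction

Many classifiers are available only as online services that return confidence scores. These scores let an attacker estimate gradients by finite differences and construct adversarial examples without seeing the model. A defender who cannot retrain can still alter the scores, provided that they stay close to the true ones.

Javeri, Hezareh, Shahdaei and Sadeghzadeh (2026) propose altering them so that the exposed gradient is misaligned with the true gradient. Their main result, Theorem 4.1 of that paper, bounds the attacker's average squared gradient norm plus a *confusion term*. The bound corresponds to an iteration count that is cubic in the dimension. It does not control the confusion term itself. Being an upper bound for one algorithm, it also cannot show that an attack must be slow.

This paper asks: *How many queries does gradient confusion cost the attacker?* We keep the oracle and the stationarity criterion of Javeri et al., and make three contributions.

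- We find the *exact worst-case rate* of their attack, up to constants. The iteration count is quadratic in $d$, even if the misleading loss is discontinuous.
- We find the *exact confusion floor*, which is the largest true gradient at which the defender can hold this attack.
- We prove *query lower bounds for all adaptive attacks*, including random search. For Lipschitz losses they are tight in $d$ and $p$ up to a logarithm, for $p$ bounded away from $1/2$. For smooth losses they are tight in all parameters.

## 2 Related Works

**Zero-order optimization.** Nesterov and Spokoiny (2017) analyze the forward-difference Gaussian method on nonconvex Lipschitz functions and obtain a factor $d^3$. The dimension-free smoothness of Gaussian smoothing (Duchi et al., 2012) lowers this to $d^{5/2}$ within the same argument. Kornowski and Shamir (2024) obtain linear dimension dependence with a different algorithm and a different criterion, Goldstein stationarity.

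Akiyama (2026) analyzes central differences for smooth functions with bounded Hessian trace norm and mean-zero noise. That paper controls the Taylor remainder by integrating a Gaussian estimate along a ray. Our descent lemma uses the same idea for a nonsmooth loss and a biased oracle.

**Black-box defenses.** Qin et al. (2021) prove a cubic upper bound for attacks on a random noise defense. Fu et al. (2026) point out that a defense guarantee needs a lower bound, and prove guarantees against particular greedy and direction-reversing attacks. Our bounds in Section 4.2 place no restriction on the attack.

**Oracle lower bounds.** Hidden chains of directions are due to Carmon et al. (2020). Arjevani et al. (2023) slow progress along such a chain by revealing the next direction only with small probability. The closest result is that of Xia and Yuan (2026, Theorem 2.3), who prove the tight exact-value bound for an undefended smooth loss, which is the case $p=1$. Like theirs, our construction uses a second block of variables to gate each stage.

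Our construction must also satisfy a new requirement. The misleading loss has to stay uniformly close to the true loss while containing no information about the directions that open the gates.

## 3 Preliminaries

Norms are Euclidean, $u\sim\mathcal N(0,I_d)$ unless stated otherwise, and $g_\mu(x)=\mathbb E\,g(x+\mu u)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Defended loss.** The true loss $f$ and the misleading loss $\tilde f$ are functions on $\mathbb R^d$ with $|f-\tilde f|\le\epsilon$. A query at $x$ returns
$$f_{\rm def}(x)=\lambda f(x)+(1-\lambda)\tilde f(x),\qquad \lambda\sim{\rm Bernoulli}(p),$$
with a fresh $\lambda$ for each query. We call an answer *honest* if $\lambda=1$. The attack starts at $x_0$, and we use one of two assumptions.

**Assumption 3.1.** The loss $f$ is $L$-Lipschitz, $\tilde f$ is $\tilde L$-Lipschitz, and $f_\mu(x_0)-\inf f_\mu\le\Delta$. We allow $\tilde L=\infty$, in which case $\tilde f$ is only required to be measurable. We write $\epsilon'=L\mu\sqrt d$, which bounds $|f_\mu-f|$.

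**Assumption 3.2.** Both losses have $H$-Lipschitz gradients, and $f(x_0)-\inf f\le\Delta$.

**Gradient estimation.** The attack analyzed by Javeri et al. is
$$x_{t+1}=x_t-\eta\,\frac{f_{\rm def}(x_t+\mu u_t)-f_{\rm def}(x_t)}{\mu}\,u_t. \tag{1}$$
Define
$$\mathcal G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f_\mu(x_t)\|^2,\qquad 
\mathcal A_T=p\,\mathcal G_T+\frac{1-p}T\sum_{t<T}\mathbb E\langle\nabla f_\mu(x_t),\nabla\tilde f_\mu(x_t)\rangle .$$
With $\Delta=LR$, where $R$ is the perturbation budget, their theorem reads
$$\mathcal A_T\le\sqrt{\frac{4d^3L^4\Delta}{\epsilon'T}\Big(p+(1-p)\frac{\tilde L^2}{L^2}+2p(1-p)\frac{\epsilon^2}{\epsilon'^2}\Big)}. \tag{2}$$
Their proof uses the unprojected update (1) and bounds the total decrease of $f_\mu$ by $LR$. Assumption 3.1 makes that bound a hypothesis. Such a hypothesis is necessary, since a linear $f=\tilde f$ has $\mathcal A_T=L^2$ for all $T$.

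**Adaptive attacks.** An adaptive attack is any randomized algorithm that knows the parameters, queries $f_{\rm def}$ anywhere, and outputs a point $\hat x$. It *succeeds* if $\|\nabla f_\mu(\hat x)\|\le\gamma$ under Assumption 3.1, or if $\|\nabla f(\hat x)\|\le\gamma$ under Assumption 3.2. Let $Q^*$ be the smallest query budget with which some attack succeeds with probability at least $2/3$ on every admissible pair $(f,\tilde f)$.

## 4 Theoretical Analysis

### 4.1 Gradient Estimation-Based Attacks

Set
$$B=p+(1-p)\min\Big\{\frac{\tilde L^2}{L^2},\,1+\frac{4\epsilon^2}{\epsilon'^2}\Big\}+2p(1-p)\frac{\epsilon^2}{\epsilon'^2},$$
$$\mathcal E_T=\sqrt{\frac{32\,d(d+3)L^4\Delta B}{\epsilon'T}},\qquad \beta=\sqrt{\frac2\pi}\,\frac{(1-p)\epsilon}{\mu}.$$

**Theorem 4.1.** *Under Assumption 3.1, for all $p\in[0,1]$ and $\eta>0$, the attack (1) satisfies*
$$\mathcal A_T\le\frac{\Delta}{\eta T}+\frac{8\eta\,d(d+3)L^4B}{\epsilon'}. \tag{3}$$
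*For the step size $\eta^*$ that minimizes the right side,*
$$\mathcal A_T\le\mathcal E_T\qquad\text{and}\qquad\mathcal G_T\le\beta^2+2\mathcal E_T. \tag{4}$$

**Theorem 4.2.** *Let $\tilde L\ge L$ and $\Delta\ge\epsilon'$. The suprema below range over all $(f,\tilde f,x_0)$ satisfying Assumption 3.1.*

*(a) If $\epsilon\le\sqrt d\,\epsilon'$, then for all $p\in[0,1]$, $\eta>0$ and $T\ge2$,*
$$\sup\min\{\mathcal A_T,\mathcal G_T\}\ \ge\ c\min\Big\{L^2,\ \frac\Delta{\eta T}+\frac{\eta d^2L^4B}{\epsilon'}\Big\}.$$
*In particular, no constant step size has worst-case value below $c\min\{L^2,\mathcal E_T\}$.*

*(b) If $\tilde L=\infty$, $0<\beta\le L/2$ and $\eta=\eta^*$, then $\sup\mathcal G_T\to\beta^2$ as $T\to\infty$.*

Both proofs are in Appendix B.

**Implications of Theorems 4.1 and 4.2.** The factor $B$ never exceeds the bracket in (2), and it stays finite when $\tilde L=\infty$. Hence (4) improves (2) for every $d\ge11$. It divides the required number of iterations by at least $d^2/(8(d+3))$, which exceeds $380$ for CIFAR-10 inputs. Under the hypotheses of Theorem 4.2(a), the new rate is optimal in every parameter whenever it is below $L^2$. At $p=1$, it follows that the correct dimension factor for the constant-step Nesterov–Spokoiny method is $d^2$.

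**Choosing $p\to0$.** Solving (2) for $\mathcal G_T$ introduces a factor $1/p$, which suggests that confusion grows without limit as $p\to0$. For this attack, that factor is an artifact of the rearrangement. By (4), the lasting effect of confusion is at most $\beta^2\le2\epsilon^2/(\pi\mu^2)$, and Theorem 4.2(b) shows that $\beta^2$ is attained.

### 4.2 Adaptive Attacks

We first work under the same assumption as above.

**Theorem 4.3.** *Consider Assumption 3.1 with $\tilde L\ge L$, $\Delta\ge\epsilon'$ and $\gamma\le cL$. Let*
$$N_-=\min\Big\{\frac{L\Delta}{\epsilon'\gamma},\frac{L^2}{\gamma^2}\Big\},\qquad N_+=\frac{L^4\Delta}{\epsilon'\gamma^4}.$$

*(a) If $p\notin\{0,\frac12\}$, then $Q^*\le C\,\dfrac{dN_+\log(dN_+)}{p(1-2p)^2}$.*

*(b) If $p>0$, $\gamma\le cL\epsilon/\epsilon'$ and $d\ge CN_-\log(2d/p)$, then $Q^*\ge c\,dN_-/p$.*

*(c) If $p\in\{0,\frac12\}$ and $\gamma\le c\epsilon/\mu$, then $Q^*=\infty$.*

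For smooth losses the bounds also match in the accuracy, and the logarithm disappears.

**Theorem 4.4.** *Consider Assumption 3.2 with $N=H\Delta/\gamma^2\ge C$.*

*(a) If $\gamma^2\ge CH\epsilon$, then $Q^*\le CdN$ for every $p\in[0,1]$.*

*(b) If $\gamma^2\le cH\epsilon$, $p\notin\{0,\frac12\}$ and $d\ge CN\log(2d/p)$, then*
$$c\,\frac{dN}{p}\ \le\ Q^*\ \le\ CN\Big(\frac dp+\frac1{(1-2p)^2}\Big).$$
*Thus $Q^*=\Theta\big(dH\Delta/(p\gamma^2)\big)$ whenever $|1-2p|\ge d^{-1/2}$.*

*(c) If $\gamma^2\le cH\epsilon$ and $p\in\{0,\frac12\}$, then $Q^*=\infty$.*

Both proofs are in Appendix C.

**Implications of Theorems 4.3 and 4.4.** In high dimension, an undefended smooth loss costs $\Theta(dN)$ queries (Xia and Yuan, 2026). The effect of the defense therefore changes at $\gamma^2\asymp H\epsilon$. Above this threshold the attacker pays only a constant factor. Below it the attacker pays a factor $1/p$, so in the worst case the defended answers give no help, although they are accurate to within $\epsilon$. The lower bounds in the two parts (b) hold even if the attacker is told which answers are honest.

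At $p=0$ the attacker never sees $f$. At $p=1/2$ it sees both losses but cannot tell which is which.

## 5 Discussion and Conclusion

The standard gradient estimation attack converges at the worst-case rate $\Theta(d/\sqrt T)$, up to an explicit confusion floor. Below an accuracy threshold, gradient confusion provably slows every adaptive attack.

These are worst-case results over pairs $(f,\tilde f)$, so they do not certify the particular wrapper that GCD computes for a given network. Like (2), they use stationarity as the measure of success and do not model projection. Three cases remain open: the exact dependence on $\gamma$ and $\Delta$ in Theorem 4.3, low dimensions, and the window $0<|1-2p|<d^{-1/2}$.

## A Notations

| Symbol | Description |
|---|---|
| $F=pf+(1-p)\tilde f$ | Mean answer of the oracle |
| $e=\tilde f-f$ | Distortion, bounded by $\epsilon$ |
| $\lVert Z\rVert_q=(\mathbb E\lvert Z\rvert^q)^{1/q}$ | Moment norm of a real random variable |
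| $\lVert\cdot\rVert_{\rm F}$ | Frobenius norm |
| $x^{(i)},\ \mathbf e_i$ | The $i$-th coordinate of $x$, and the $i$-th basis vector |

## B Theoretical Analysis for Gradient Estimation-Based Attacks

We first record two facts about Gaussian smoothing and a descent lemma, and then prove Theorems 4.1 and 4.2.

### B.1 Preliminaries

**Lemma B.1.** *If $f$ is $L$-Lipschitz, then $\|\nabla^2f_\mu\|_{\rm F}\le L/\mu$ everywhere.*

*Proof.* We have $\partial_j\partial_if_\mu(x)=\mu^{-1}\mathbb E[\partial_if(x+\mu u)\,u^{(j)}]$. The variables $u^{(j)}$ are orthonormal in $L^2$, so Bessel's inequality gives
$$\sum_j(\partial_j\partial_if_\mu(x))^2\le\mu^{-2}\,\mathbb E(\partial_if(x+\mu u))^2.$$
Sum over $i$. ∎

**Lemma B.2.** *Let $g(x)=\varphi(\|x\|)$ with $\varphi$ Lipschitz, and let $\mu=1$. Then $\nabla g_1(x)=x\,\mathbb E[\varphi'(R)/R]$, where $R^2\sim\chi^2_{d+2+2J}$ and $J\sim{\rm Poisson}(\|x\|^2/2)$.*

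*Proof.* Put $\psi(s)=\varphi(\sqrt s)$. Then $g_1(x)=\mathbb E\psi(\chi^2_{d+2J})$. Its derivative with respect to $\|x\|^2$ is $\frac12\mathbb E[\psi(\chi^2_{d+2+2J})-\psi(\chi^2_{d+2J})]$. The $\chi^2_k$ densities satisfy $q_{k+2}'=(q_k-q_{k+2})/2$, so integration by parts turns this derivative into $\mathbb E\psi'(R^2)$. Apply the chain rule. ∎

### B.2 Descent Lemma

The usual descent lemma charges $\|u\|^2\approx d$ for a step along $u$. The following version charges only $\sqrt d$, even when the step length depends on $u$.

**Lemma B.3.** *Let $f$ be $L$-Lipschitz, and let $\alpha$ be any real random variable, possibly dependent on $u$. Then*
$$\mathbb E\big|f_\mu(x+\alpha u)-f_\mu(x)-\alpha\langle\nabla f_\mu(x),u\rangle\big|\le\frac{4\sqrt d\,L}{\mu}\|\alpha\|_8^2.$$

*Proof.* For fixed $s\in\mathbb R$, let $V(u)=\nabla f_\mu(x+su)-\nabla f_\mu(x)$ and $Z_s=\langle V(u),u\rangle$. Gaussian integration by parts gives the standard identity
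$$\mathbb E(Z_s-\operatorname{div}V)^2=\mathbb E\|V\|^2+\mathbb E\operatorname{tr}\big((DV)^2\big).$$
By Lemma B.1, $\|DV\|_{\rm F}\le|s|L/\mu$. Consequently $\|V\|\le|s|L\|u\|/\mu$ and $|\operatorname{div}V|\le\sqrt d\,|s|L/\mu$. Therefore
$$\|Z_s\|_2\le(\sqrt{d+1}+\sqrt d)\,|s|L/\mu .$$

The remainder to be bounded equals $\int_0^\alpha Z_s\,ds$. By Fubini and Cauchy–Schwarz, its expected absolute value is at most
$$\int_0^\infty\mathbb E\big[|Z_s|\mathbb 1_{\alpha>s}+|Z_{-s}|\mathbb 1_{\alpha<-s}\big]ds\le\sqrt2(\sqrt{d+1}+\sqrt d)\frac L\mu\int_0^\infty s\,\mathbb P(|\alpha|>s)^{1/2}ds .$$
Markov's inequality bounds the last integral by $\int_0^\infty s\min\{1,\|\alpha\|_8^4/s^4\}\,ds=\|\alpha\|_8^2$. Finally, $\sqrt2(\sqrt{d+1}+\sqrt d)\le4\sqrt d$. ∎

### B.3 Proof of Theorem 4.1

**Step 1: size of the finite difference.** Condition on $x_t$ and write the update as $-\eta au$. Then $\mathbb E[au]=\nabla F_\mu(x_t)$. Put $\rho=\epsilon/\epsilon'$ and $\kappa^2=\min\{\tilde L^2/L^2,1+4\rho^2\}$. We have $\epsilon/\mu=L\rho\sqrt d$ and $\mathbb E\|u\|^8=d(d+2)(d+4)(d+6)\le(d+3)^4$. Conditioning also on the two Bernoulli variables gives the following bounds.

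| Honest answers | Probability | Bound on $\lvert a\rvert$ | Bound on $\lVert a\rVert_8^2/((d+3)L^2)$ |
|---|---|---|---|
| two | $p^2$ | $L\lVert u\rVert$ | $1$ |
| one | $2p(1-p)$ | $\min\{L,\tilde L\}\lVert u\rVert+\epsilon/\mu$ | $1+\kappa^2+2\rho^2$ |
| none | $(1-p)^2$ | $\min\{\tilde L\lVert u\rVert,\ L\lVert u\rVert+2\epsilon/\mu\}$ | $2\kappa^2$ |

The last column averages to $2p-p^2+2(1-p)\kappa^2+4p(1-p)\rho^2\le2B$.

**Step 2: descent.** Apply Lemma B.3 conditionally on the Bernoulli variables, and average. Since $\sqrt dL/\mu=dL^2/\epsilon'$,
$$\mathbb E[f_\mu(x_{t+1})\mid x_t]\le f_\mu(x_t)-\eta\langle\nabla f_\mu(x_t),\nabla F_\mu(x_t)\rangle+8\eta^2d(d+3)L^4B/\epsilon'.$$
Summing over $t$ proves (3). Minimizing over $\eta$ gives $\mathcal A_T\le\mathcal E_T$.

**Step 3: the confusion term.** As in Salman et al. (2019), every unit vector $v$ satisfies
$$|\langle\nabla e_\mu(x),v\rangle|=\mu^{-1}\big|\mathbb E[e(x+\mu u)\langle u,v\rangle]\big|\le\sqrt{2/\pi}\,\epsilon/\mu .$$
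Hence $\|\nabla F_\mu-\nabla f_\mu\|\le\beta$, and so $\langle\nabla f_\mu,\nabla F_\mu\rangle\ge\frac12(\|\nabla f_\mu\|^2-\beta^2)$. This gives $\mathcal G_T\le\beta^2+2\mathcal A_T$. ∎

### B.4 Proof of Theorem 4.2

Rescale so that $L=\mu=1$. Then $\epsilon'=\sqrt d$ and $\Delta\ge\sqrt d$, and in part (a) we have $\epsilon\le d$. For (a), it suffices to attain each of $c\min\{1,\Delta/(\eta T)\}$ and $c\min\{1,\eta d^{3/2}B\}$ on some instance.

**Step 1: a ramp.** Let $s=\min\{1,\sqrt{\Delta/(4\eta T)}\}$, $f=\tilde f=s\max\{x^{(1)},0\}$ and $x_0=2\eta sT\,\mathbf e_1$. The gap is at most $2\eta s^2T+\frac12\le\Delta$. Step $t$ changes the first coordinate by at most $\eta s(u_t^{(1)})^2$. By Markov's inequality, this coordinate stays nonnegative throughout with probability at least $\frac12$. There $\|\nabla f_1\|\ge s/2$, so $\mathcal A_T=\mathcal G_T\ge s^2/8$.

This gives the first bound. It also proves (a) if $\eta T\le\sqrt d$, so assume $\eta T>\sqrt d$ in Steps 2–5.

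**Step 2: a cone.** Let $r=\sqrt d/4$, $h=\min\{\epsilon,2r(\tilde L-1)\}$, $x_0=0$, and
$$f(x)=\|x\|,\qquad\tilde f(x)=\|x\|-\epsilon+h\min\{1,\|x\|/(2r)\}.$$
This instance is admissible. Put
$$S=d+(1-p)h^2+p(1-p)\epsilon^2,\qquad W(x)=\min\{1,\|x\|^2/r^2\}.$$
Since $\min\{\tilde L^2,1+4\epsilon^2/d\}\le2+8h^2/d$, we have $dB\le8S$.

Lemma B.2 gives $\nabla f_1=m(x)x$ and $\nabla F_1=\tilde m(x)x$. By Jensen and Cauchy–Schwarz,
$$(\|x\|^2+d+2)^{-1/2}\le m\le\tilde m\le(\mathbb ER^{-2})^{1/2}\Big(1+\frac h{2r}\mathbb P(R<2r)^{1/2}\Big)\le\frac5{\sqrt d}. \tag{5}$$
The last inequality uses $\mathbb ER^{-2}\le1/d$, $h/(2r)\le2\sqrt d$, and Chebyshev's bound $\mathbb P(\chi^2_d<d/4)\le4/d$. It follows that
$$\mathcal A_T\ge\mathcal G_T\ge c\bar W,\qquad\text{where }\bar W=\frac1T\sum_{t<T}\mathbb EW(x_t).$$

Write a step from $x$ as $y=-\eta au$. We have $|a|\le\|u\|+D$, where $D$ equals $0$, $\epsilon$ or $h$ when two, one or none of the answers are honest. Since $\mathbb ED^2\le2S$ and $D\le d$,
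$$\mathbb E\|y\|^2/r^2\le C\eta^2S,\qquad\mathbb E\|y\|^4/r^4\le C\eta^4d^2S. \tag{6}$$

Now let $\|x\|\le r$. By Paley–Zygmund and symmetry, the event $\{\|u\|\ge2r,\ \langle x,u\rangle\ge0\}$ has probability at least $3/32$. On this event $\|x+u\|\ge2r$, and:

- $a\ge r$ if both answers are honest;
- $a\ge r+h/2$ if neither is honest;
- $a\ge r+\epsilon/2$ if only the answer at $x+u$ is honest.

These three cases have total probability at least $3/4$. Using also $h\le\epsilon$, we obtain for every $x$
$$\frac{\mathbb E\|y\|^2}{r^2}\ge c\eta^2S\,(1-W(x)), \tag{7}$$
and for $\|x\|\le r$
$$\mathbb E\min\Big\{1,\frac{\|y\|^2}{2r^2}\Big\}\ge c\min\{1,\eta^2d\}. \tag{8}$$

**Step 3: a drift criterion.** Suppose that $0\le U\le W$ and that, for all $x$,
$$\mathbb EU(x+y)\ge U(x)+\nu-\theta W(x).$$
Then $\mathbb EW(x_t)\ge\nu t-\theta T\bar W$ for $t<T$. Averaging over $t$ and using $T\ge2$ gives
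$$\bar W\ge\frac{\nu T}{4(1+\theta T)}\ge\frac18\min\{\nu T,\nu/\theta\}. \tag{9}$$

**Step 4: small steps.** Let $\eta\le c_0/d$ for a small absolute constant $c_0$, and take $U(x)=1-\exp(-\|x\|^2/(2r^2))$. With $w=\|z\|^2/r^2$,
$$r^2\nabla^2U(z)\succeq\exp(-w/2)(1-w)I\succeq\big(1-\tfrac32W(z)\big)I .$$
On the segment from $x$ to $x+y$ we have $W\le2W(x)+2\|y\|^2/r^2$. Taylor's formula therefore gives
$$U(x+y)\ge U(x)+\langle\nabla U(x),y\rangle+\frac{\|y\|^2}{2r^2}\Big(1-3W(x)-\frac{3\|y\|^2}{r^2}\Big).$$
By (5), the linear term has expectation at least $-5\eta W(x)/\sqrt d$. By (6) and (7), the quartic term is absorbed when $c_0$ is small. The criterion thus holds with $\nu=c\eta^2S$ and $\theta=C(\eta/\sqrt d+\eta^2S)$. Since $\eta T>\sqrt d$, (9) yields
$$\bar W\ge c\min\{1,\eta\sqrt d\,S\}\ge c\min\{1,\eta d^{3/2}B\}.$$

**Step 5: large steps.** Let $\eta>c_0/d$, and let $\vartheta$ be the angle between $x$ and $u$. Then $\|x+y\|^2\ge\|x\|^2(1-2\cos^2\vartheta)+\|y\|^2/2$, which implies
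$$W(x+y)\ge W(x)(1-2\cos^2\vartheta)+(1-W(x))\min\{1,\|y\|^2/(2r^2)\}.$$
We have $\mathbb E\cos^2\vartheta=1/d$. By (8), the criterion holds with $U=W$, $\nu=c\min\{1,\eta^2d\}$ and $\theta=2/d+\nu$. Both $\nu/\theta$ and $\nu T$ are bounded below by constants, so $\bar W\ge c$. This proves (a).

**Step 6: the floor.** The upper limit in (b) follows from (4). For the lower limit, fix $0<s<\beta$ and take $x_0=0$ and
$$f=2s\max\{x^{(1)},0\},\qquad\tilde f=f-\epsilon\operatorname{sign}(x^{(1)}).$$
This instance is admissible. View its losses as functions of the first coordinate. Then $f_1'(0)=s$ and $F_1'(0)=s-\beta<0$. For every small $\delta>0$ there is thus $b>0$ with $F_1'\le-b$ on $[-\delta,0]$.

Let $z_t=\max\{-x_t^{(1)},0\}$, and let $Y$ be the increment of the first coordinate. Its conditional moments satisfy $\mathbb E|Y|^k=O(\eta^k)$ for $k=2,3$, with constants independent of $T$. Taylor's formula gives
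$$z_{t+1}^3\le z_t^3-3z_t^2Y+3z_tY^2+|Y|^3 .$$
While $z_t\le\delta$, the expected increase of $z_t^3$ is therefore at most
$$-3b\eta z_t^2+O(\eta^2)z_t+O(\eta^3)\le O(\eta^3).$$
By optional stopping, $z_t$ exceeds $\delta$ before time $T$ with probability $O(T\eta^3/\delta^3)$. This tends to zero because $\eta^*\propto T^{-1/2}$. Since $f_1'$ is positive and increasing, $\liminf\mathcal G_T\ge f_1'(-\delta)^2$. Let $\delta\to0$ and $s\to\beta$. ∎

## C Theoretical Analysis for Adaptive Attacks

### C.1 Auxiliary Lemmas

For $p>1/2$, the next lemma is majority voting; see also Liu and Roberts (2026).

**Lemma C.1.** *If $p\notin\{0,\frac12\}$ and $\delta\le\frac12$, then $C\log(1/\delta)/(p(1-2p)^2)$ queries at $x$ recover $f(x)$ with probability at least $1-\delta$.*

*Proof.* Make $n$ queries. If only one value occurs, return it. Otherwise return the rarer value if $p<\frac12$ and the more frequent one if $p>\frac12$. An error requires that no answer is honest, or that the honest fraction differs from $p$ by at least $|p-\frac12|$. These events have probabilities at most $\exp(-pn)$ and $2\exp(-n(1-2p)^2/2)$. ∎

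The next algorithm is descent with noisy comparisons, as in Saha et al. (2021).

**Lemma C.2.** *Let $g$ be $H$-smooth with $g(x_0)-\inf g\le2\Delta$, and let $N=H\Delta/\gamma^2\ge1$. Suppose that a subroutine returns $g(x)$ with probability at least $7/8$, conditionally on the past. Then $CdN$ calls find $\hat x$ with $\|\nabla g(\hat x)\|\le\gamma/2$ with probability at least $2/3$.*

*Proof.* Draw $v$ uniformly from the unit sphere. Let $s\in\{\pm1\}$ be the reported sign of $g(x+\alpha v)-g(x-\alpha v)$, and move to $x-\alpha sv$.

Put $D=\langle\nabla g(x),v\rangle$. If $|D|>H\alpha/2$, then $s=\operatorname{sign}D$ with probability at least $3/4$. In all cases, therefore, $\mathbb E[sD\mid v]\ge|D|/2-3H\alpha/4$. Since $\mathbb E|D|\ge\|\nabla g(x)\|/\sqrt{3d}$, the expected decrease of $g$ is at least $\alpha\|\nabla g(x)\|/\sqrt{12d}-\frac54H\alpha^2$.

With $\alpha=\sqrt{\Delta/(HT)}$, a uniformly chosen iterate has $\mathbb E\|\nabla g\|\le C\sqrt{dH\Delta/T}$. Apply Markov's inequality. ∎

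### C.2 The Hard Instance

The instance has $M$ stages. In stage $j$, the direction $v_j$ becomes visible only after the attacker finds a key $w_j$. The misleading loss does not depend on any key.

Let $n=\lfloor d/2\rfloor\ge2M$, and write an input as $(x,y)\in\mathbb R^{d-n}\times\mathbb R^n$. Take orthonormal $v_1,\dots,v_M\in\mathbb R^{d-n}$ and unit vectors $w_1,\dots,w_M\in\mathbb R^n$. Put $z_i=\langle v_i,x\rangle$. Fix bounded smooth functions on $\mathbb R$, with bounded derivatives, such that:

- $\Psi$ is nondecreasing, $\Psi=0$ on $(-\infty,1]$, and $\Psi'=1$ on $[2,3]$;
- $\Phi\ge0$, $0\le\Phi'\le4$, and $\Phi'=4$ on $[-1,6]$;
- $\sigma$ is nonincreasing, $\sigma=1$ on $(-\infty,1]$, and $\sigma=0$ on $[4,\infty)$;
- $\theta=0$ on $(-\infty,2]$, and $\theta=\pi/2$ on $[3,\infty)$.

With the convention $\sin^2\theta(z_0)=1$, define
$$\Lambda_j=\Phi(\langle w_j,y\rangle)+\sigma(\|y-4w_j\|^2)\,\Phi(z_j),\qquad P=\sum_{j=1}^M\Lambda_j\,\sin^2\theta(z_{j-1})\prod_{i=j}^M\cos^2\theta(z_i).$$

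**Lemma C.3.** *The quantities $|P|$, $\|\nabla P\|$ and $\|\nabla^2P\|_{\rm op}$ are bounded by an absolute constant $C_0$.*

*Proof.* Consider the unit vector $\phi=\bigotimes_{i=1}^M(\cos\theta(z_i),\sin\theta(z_i))$, whose coordinates are indexed by $b\in\{0,1\}^M$. Let $\Lambda$ be the diagonal matrix whose entry at $b$ is $\Lambda_j$, where $j-1$ is the position of the last $1$ in $b$. Here $j=1$ if $b=0$, and $\Lambda_{M+1}=0$. Then $P=\langle\phi,\Lambda\phi\rangle$.

Differentiate along any unit-speed line in $\mathbb R^d$. The matrices $\Lambda,\Lambda',\Lambda''$ have operator norms at most $C$. Write $\theta_i=\theta(z_i)$. Orthonormality of the $v_i$ gives $\sum_i(\theta_i')^2\le C$ and $\sum_i(\theta_i'')^2\le C$.

Let $\phi_i$ be $\phi$ with factor $i$ rotated by a right angle, and let $\phi_{ik}$ have factors $i$ and $k$ rotated. The vectors $\phi$, $\phi_i$ and $\phi_{ik}$ for $i<k$ are orthonormal, and
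$$\phi'=\sum_i\theta_i'\phi_i,\qquad\phi''=\sum_i\theta_i''\phi_i-\sum_i(\theta_i')^2\phi+2\sum_{i<k}\theta_i'\theta_k'\phi_{ik}.$$
Thus $\|\phi'\|,\|\phi''\|\le C$, and the product rule finishes the proof. ∎

Let $G=(C_0+4)\sum_i\Psi(z_i)$ and $\chi=\sigma(\|x\|^2/r^2)$, where $r\ge\sqrt M$ is chosen below. Let $q(x,y)$ equal $\|(x,y)\|^2/2$ on the ball of radius $r$ and $r\|(x,y)\|-r^2/2$ outside it. The instance starts at the origin and is
$$f=q-\chi\,(G+P),\qquad\tilde f=q-\chi\,G .$$

For $k=0,1,2$, the $k$-th derivatives of $G$ and $\chi$ have operator norms at most $CM^{1-k/2}$ and $Cr^{-k}$ respectively. Hence $\chi G$ and $\chi(G+P)$ have Hessians bounded by $C$ and gradients bounded by $C'\sqrt M$, with constants independent of $r\ge\sqrt M$. Set $r=(C'+1)\sqrt M$. Then, for an absolute constant $C_1$, both losses are $C_1$-smooth and $C_1\sqrt M$-Lipschitz, and
$$|f-\tilde f|\le C_1,\qquad f(0)-\inf f\le C_1M. \tag{10}$$

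**Lemma C.4.** *If $\|(x,y)\|\ge r$ or $z_M\le1$, then $\|\nabla f(x,y)\|\ge1$.*

*Proof.* If $\|(x,y)\|\ge r$, then $\|\nabla f\|\ge r-C'\sqrt M\ge1$. Otherwise $f=\|(x,y)\|^2/2-G-P$ near the point. If some $z_i\in[2,3]$, then
$$\langle\nabla_xf,v_i\rangle\le3-(C_0+4)+C_0=-1 .$$

In the remaining case, let $j-1$ be the last index with $z_{j-1}>3$, or let $j=1$ if there is none. Then $j\le M$, $z_j<2$, and $P=\Lambda_j$ near the point. With $t=\langle w_j,y\rangle$,
$$\nabla_yf=y-\Phi'(t)w_j-2\sigma'(\|y-4w_j\|^2)\,\Phi(z_j)\,(y-4w_j).$$

- If $t\notin[-1,6]$, the last term vanishes, and $|\langle\nabla_yf,w_j\rangle|=|t-\Phi'(t)|\ge1$.
- If $t\in[-1,6]$ and $\|y-4w_j\|\ge1$, then $\nabla_yf$ equals $y-4w_j$ times a scalar that is at least $1$.
- If $\|y-4w_j\|<1$, then $\langle\nabla_xf,v_j\rangle\le z_j-\Phi'(z_j)\le-1$. ∎

**Lemma C.5.** *Let $p>0$ and $d\ge CM\log(2d/p)$. For every attack with $Q\le c\,dM/p$ queries, there are vectors $(v_i,w_i)$ for which its output satisfies $\|\nabla f\|\ge1$ with probability at least $4/5$.*

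*Proof.* Draw $(v_i)$ as a uniformly random orthonormal frame, and draw the $w_i$ independently and uniformly. By averaging, it suffices to treat a deterministic attack on this random instance. Treat its output as query $Q+1$.

**Step 1: stages.** Let $k=\lfloor n/16\rfloor$, and choose $c$ so that $Q\le Mk/(10p)$. With probability at least $9/10$, fewer than $Mk$ of the first $Q$ answers are honest. Fix Bernoulli variables with this property. A query belongs to *stage* $j$ if the number of earlier honest answers lies in $[(j-1)k,jk)$. Every query then belongs to a stage $j\le M$, and this assignment is independent of the instance.

**Step 2: a simulated oracle.** In stage $j$, compute the answer from the formula for $f$ or $\tilde f$ after replacing the following terms by zero: $\Psi(z_i)$ and $\theta(z_i)$ for all $i\ge j$, and $\sigma(\|y-4w_j\|^2)$. A simulated answer depends on the instance only through $(v_i,w_i)_{i<j}$ and, if it is honest, the single number $\langle w_j,y\rangle$.

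Call a stage-$j$ query *good* if both of the following hold:

1. either $\|x\|\ge2r$, or $z_i\le1$ for all $i\ge j$;
2. $\|y-4w_j\|\ge2$.

On a good query, the simulated and real answers agree. If all queries of the simulated run are good, the two runs therefore coincide, and Lemma C.4 applies to the output. It remains to bound the probability that a fixed stage-$j$ query of the simulated run is not good.

**Step 3: future directions.** The query is determined by $v_1,\dots,v_{j-1}$ and the keys. Given these, each $v_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. By concentration on the sphere, condition 1 fails with probability at most $M\exp(-n/(16r^2))\le M\exp(-cn/M)$.

**Step 4: the current key.** Condition on $(v_i,w_i)_{i<j}$. List the $y$-parts of the earlier honest queries in this stage, followed by the current $y$. The list has at most $k$ vectors. Apply Gram–Schmidt, inserting a new orthogonal unit vector whenever a listed vector depends on the previous ones.

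Each resulting vector is determined by the inner products of $w_j$ with its predecessors. By rotation invariance and induction, the inner products of $w_j$ with these vectors have the law of the first coordinates of a uniform unit vector.

If $\|y-4w_j\|<2$, then $w_j$ is within $1/2$ of their span, so its projection has norm greater than $\sqrt3/2$. The mean of this norm is at most $\sqrt{k/n}\le1/4$. By concentration on the sphere, condition 2 fails with probability at most $\exp(-cn)$.

**Step 5: combine.** Some query fails to be good with probability at most $(Q+1)(M+1)\exp(-cn/M)$. By the hypothesis on $d$, this is at most $1/10$. ∎

### C.3 Proof of Theorems 4.3 and 4.4

**Step 1: lower bounds for $p>0$.** Replace each loss $g$ of the hard instance by $2\gamma\ell\,g(\cdot/\ell)$, where $\ell=2C_1\gamma/H$. The gradient threshold in Lemma C.5 becomes $2\gamma$. Both losses are now $H$-smooth and $C\gamma\sqrt M$-Lipschitz. By (10), their distortion is at most $C\gamma^2/H$ and the gap is at most $CM\gamma^2/H$. Taking $M=\lfloor cN\rfloor\ge1$ proves the lower bound in Theorem 4.4(b).

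For Theorem 4.3(b), choose $H=\gamma L/(2\epsilon')$ and $M=\lfloor cN_-\rfloor$. We have $M\ge1$ because $N_-\ge L/\gamma$ is large. Then
$$\|\nabla f_\mu-\nabla f\|\le H\mu\sqrt d=\gamma/2,\qquad|f_\mu-f|\le H\mu^2d/2=\gamma^2/(8H).$$
The Lipschitz constants are at most $L$. The distortion is at most $C\gamma\epsilon'/L\le\epsilon$, and the gap of $f_\mu$ is at most $CM\gamma\epsilon'/L\le\Delta$. An output with $\|\nabla f\|\ge2\gamma$ has $\|\nabla f_\mu\|>\gamma$, so Lemma C.5 applies.

**Step 2: the values $p=0$ and $p=1/2$.** Let $g=A\sin(x^{(1)}/\ell)$ and $\bar g=A\cos(x^{(1)}/\ell)$. For $p=0$, use the pairs $(g,0)$ and $(\bar g,0)$. For $p=1/2$, use $(g,\bar g)$ and $(\bar g,g)$. In each case the two oracles have the same law.

Under Assumption 3.1, take $A=\frac12\min\{\epsilon,L\mu\}$ and $\ell=\mu$. Then, everywhere,
$$\|\nabla g_\mu\|^2+\|\nabla\bar g_\mu\|^2=\exp(-1)A^2/\mu^2>2\gamma^2 .$$
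Under Assumption 3.2, take $A=\frac12\min\{\epsilon,\Delta\}$ and $\ell=\sqrt{A/H}$. Then $\|\nabla g\|^2+\|\nabla\bar g\|^2=AH>2\gamma^2$.

The pairs are admissible, and no output succeeds on both. On one of them the success probability is therefore at most $1/2$. This proves both parts (c).

**Step 3: Theorem 4.3(a).** Suppose first that $f$ can be evaluated exactly. Use the update $-\eta au$ with
$$a=\frac{f(x+\mu u)-f(x-\mu u)}{2\mu}.$$
Then $\mathbb E[au]=\nabla f_\mu(x)$. The function $a$ is odd and $L$-Lipschitz in $u$, so Gaussian concentration gives $\|a\|_8\le CL$; this use of concentration follows Shamir (2017). Lemma B.3 bounds the average of $\mathbb E\|\nabla f_\mu(x_t)\|^2$ by $\Delta/(\eta T)+C\eta dL^4/\epsilon'$.

With $T=\lceil CdN_+\rceil$ and the best $\eta$, a uniformly chosen iterate succeeds with probability at least $9/10$. Now obtain each of the $2T$ values of $f$ from Lemma C.1 with $\delta=1/(20T)$.

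**Step 4: Theorem 4.4(a).** Define $g$ and a rule for evaluating it by repeated queries as follows.

- If $p\le1/3$, let $g=\tilde f$ and take the majority answer.
- If $p\ge2/3$, let $g=f$ and take the majority answer.
- Otherwise let $g=(f+\tilde f)/2$ and average the largest and smallest answers.

A constant number of repetitions returns $g(x)$ with probability at least $7/8$. The gap of $g$ is at most $\Delta+2\epsilon\le2\Delta$. The distortion $e$ is $2H$-smooth and has oscillation at most $2\epsilon$, so one gradient step shows that $\|\nabla e\|^2\le8H\epsilon$. Hence $\|\nabla g-\nabla f\|\le\gamma/2$, and Lemma C.2 applies.

**Step 5: the upper bound in Theorem 4.4(b).** For $p\notin[1/3,2/3]$, combine Lemma C.1 with Lemma C.2 for $g=f$.

Now let $p\in[1/3,2/3]$ with $p\ne1/2$, and put $\zeta=\gamma/20$. We show that $C(d+(1-2p)^{-2})$ queries estimate $\nabla f(x)$ to within $\zeta$ with probability at least $0.9$. Let $h=c\zeta/(H\sqrt d)$, and draw a uniform unit vector $v$. With $C(1-2p)^{-2}$ repeated queries, learn both $f$ and $\tilde f$ at $x$ and at $x+hv$, with probability at least $0.99$. There are two cases.

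*Case 1: $e(\bar x)\ne0$ at one of these two points $\bar x$.* Both gradients have norm at most $\sqrt{2H(\Delta+2\epsilon)}+H\|z-x_0\|$ at every point $z$. The attacker can therefore compute $0<h'\le h$ such that both losses change by less than $|e(\bar x)|/2$ within distance $h'$ of $\bar x$. An answer at $\bar x+h'\mathbf e_i$ is then honest exactly when it is closer to $f(\bar x)$ than to $\tilde f(\bar x)$. With probability at least $0.99$, a total of $Cd$ queries collects all $d$ honest values. Their finite differences approximate $\nabla f(x)$ to within $Hh\sqrt d/2+Hh\le\zeta$.

*Case 2: $e$ vanishes at both points.* Form finite differences from $f(x)$ and one answer at each $x+h\mathbf e_i$. The error is at most $\|\nabla e(x)\|+Hh\sqrt d/2$, which is at most $\zeta$ if $\|\nabla e(x)\|\le\zeta/2$. If instead $\|\nabla e(x)\|>\zeta/2$, note that Case 2 requires $|\langle\nabla e(x),v\rangle|\le Hh$. For small $c$, this has probability at most $0.01$.

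Finally, take steps of length $\alpha=\sqrt{\Delta/(HT)}$ against the estimated gradient, choosing any direction if the estimate is zero. Each step decreases $f$ in expectation by at least $\alpha(0.8\|\nabla f\|-2\zeta)-H\alpha^2/2$. After $T=\lceil CN\rceil$ steps, a uniformly chosen iterate has $\mathbb E\|\nabla f\|\le\gamma/3$. Markov's inequality completes the proof. ∎
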